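# A Short Proof of the SPIDER Conditional Gradient Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yurtsever, Sra & Cevher (2019) established eight convergence theorems for SPIDER-FW and SPIDER-CGS, covering convex and non-convex objectives in finite-sum and expectation form. We derive all eight from one application of Pythagoras' theorem and one deterministic inequality shared by the two methods. The proof imports no convergence or variance lemma, and it needs neither a variance recursion nor summation by parts. It gives explicit constants and allows more general epoch lengths. We also correct a missing diameter factor and an index in the original statements.

## 1. Introduction

This paper concerns the problem

$$
\underset{x\in\Omega}{\text{minimize}}\quad F(x):=\begin{cases}\mathbb E_\xi f(x,\xi)&\text{(expectation)}\\[2pt] \frac1n\sum_{i=1}^n f_i(x)&\text{(finite-sum)}\end{cases}\tag{1}
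$$

where

- $\Omega\subset\mathbb R^d$ is compact and convex;
- the objective and its components are differentiable, and need not be convex;
- $\Omega$ is accessed through the linear minimization oracle $\operatorname{lmo}(v)=\arg\min_{x\in\Omega}\langle v,x\rangle$.

Stochastic conditional gradient methods suit (1) when both full gradients and projections are expensive. Yurtsever, Sra & Cevher (2019), henceforth YSC, equipped the Frank-Wolfe method (FW) and conditional gradient sliding (CGS) with the SPIDER gradient estimator. Their main result consists of four guarantees for SPIDER-FW (their Theorems 1–4) and four for SPIDER-CGS (their Theorems 5–8).

We prove this whole result, including the oracle complexities, from three observations.

1. The SPIDER error is a sum of orthogonal vectors, one for each sample drawn in the current epoch. Mini-batch averaging and accumulation over time are therefore a single calculation.
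2. An FW step satisfies the same inequality as a sliding step, with proximal weight zero and the curvature term as its tolerance. One analysis serves both methods.
3. Once the proximal distance is added to the objective residual, the accelerated method obeys the ordinary FW recursion $\Phi_{s+1}\le(1-\gamma_s)\Phi_s+\gamma_s\cdot\text{error}$. Its error is simply of order $s^{-2}$ instead of $s^{-1}$.

These observations give Lemmas 1 and 2. Each theorem follows by substituting its parameters.

**Roadmap.** Section 2 credits earlier work and Section 3 fixes the setting. Sections 4 and 5 state the guarantees. Section 6 compares proofs and explains the two corrections, and Section 7 concludes. All proofs are in Appendices A–C.

**Notation.** Norms are Euclidean, and $D>0$ is the diameter of $\Omega$. The linearization of $F$ at $z$ is $\ell_z(p)=F(z)+\langle\nabla F(z),p-z\rangle$.

## 2. Related Works

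**Frank-Wolfe algorithm.** The method is due to Frank & Wolfe (1956); see Jaggi (2013) for a modern account. Weighted telescoping for convex FW, including inexact gradients, appears in Freund & Grigas (2016). Summing FW gaps against the decrease of the objective is the non-convex argument of Lacoste-Julien (2016) and Reddi et al. (2016). We use both devices.

**Conditional gradient sliding.** Lan & Zhou (2016) introduced CGS. Our one-step inequality is a form of theirs, which follows the usual analysis of accelerated methods (Tseng, 2008). Lan (2013) already studied conditional gradient schemes obtained by removing the proximal term from an accelerated method. Potentials that combine a residual with a squared distance are standard (Bansal & Gupta, 2019). Hazan & Luo (2016) separate variance estimates from optimization, as we do, but use different lemmas for FW and for sliding.

**SPIDER.** The estimator and its martingale analysis come from Nguyen et al. (2017) and Fang et al. (2018). Our Lemma 1 is their bound, proved directly over individual samples. Lodhi (2026) gives a short exposition for unconstrained problems. Shen et al. (2019) obtained non-convex finite-sum SPIDER-FW concurrently with YSC. Lan (2020) and Braun et al. (2022) give textbook treatments of FW with this estimator.

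**Unified analyses.** Beznosikov et al. (2024), Nazykov et al. (2024) and Nandhan et al. (2026) analyze FW with loopless recursive estimators. They use Lyapunov functions that contain the squared gradient error. The last two works cover many other estimators as well. These analyses do not treat sliding.

## 3. Preliminaries

**Solution.** Let $x^\star$ minimize (1), and put $F^\star=F(x^\star)$. The number $\mathcal E$ is any upper bound on $F-F^\star$ at the starting point.

**The measure of non-stationarity.** The FW gap is

$$\mathcal G(x)=\max_{u\in\Omega}\langle\nabla F(x),x-u\rangle .$$

A random point $x$ is an $\epsilon$-solution if $\mathbb EF(x)-F^\star\le\epsilon$ in the convex case, or $\mathbb E\mathcal G(x)\le\epsilon$ in the non-convex case.

**Oracle models.** We count evaluations of $\nabla f(x,\xi)$ (*sfo*), evaluations of $\nabla f_i(x)$ (*ifo*), and linear minimizations (*lmo*). Ties in the *lmo* are broken by a fixed measurable rule. Complexities are stated for $0<\epsilon\le LD^2/2$, so that rounding affects only constants.

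**Assumptions.** For a finite sum, let $\xi$ be uniform on $\{1,\dots,n\}$ and write $f(x,i)=f_i(x)$. As in YSC, there is $L>0$ such that, for all $x,y\in\Omega$,

$$\mathbb E\nabla f(x,\xi)=\nabla F(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2 .$$

By Jensen's inequality $\nabla F$ is $L$-Lipschitz, and integration along a segment gives

$$|F(p)-\ell_z(p)|\le\tfrac L2\|p-z\|^2\qquad(p,z\in\Omega).\tag{2}$$

In the expectation setting only, we also assume $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ on $\Omega$ for some $\sigma>0$.

**The estimator.** Steps are numbered $s=1,2,\dots$ and grouped into consecutive epochs. Epoch $t$ starts at step $r_t$ and has $K_t$ steps, so the counter of YSC is $s_{t,k}=r_t+k-1$. We omit $t$ when referring to the epoch that contains $s$. At query points $z_s$, the estimator is

$$v_r=\nabla f_{\mathcal Q}(z_r),\qquad v_s=v_{s-1}+\nabla f_{\mathcal S_s}(z_s)-\nabla f_{\mathcal S_s}(z_{s-1})\quad(r<s<r+K).\tag{3}$$

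Here $\nabla f_{\mathcal Q}$ and $\nabla f_{\mathcal S_s}$ average over $Q$ and $S_s$ fresh independent samples. All epoch lengths and batch sizes are deterministic positive integers.

For a finite sum, each epoch instead starts with the exact gradient $v_r=\nabla F(z_r)$. **In that case, read $\sigma=0$ in every bound below.**

The convex results use the condition

$$K_t\le r_t+1,\qquad\text{that is, } s\le 2r\text{ throughout each epoch.}\tag{4}$$

It holds whenever $K_1\le2$ and $K_{t+1}\le2K_t$, since inductively $K_{t+1}\le K_t+r_t+1=r_{t+1}+1$.

## 4. SPIDER Frank-Wolfe

> **Algorithm 1** (SPIDER-FW of YSC). Choose $x_1\in\Omega$. For $s=1,2,\dots$:
>
> 1. Compute $v_s$ by (3), with $z_s=x_s$.
> 2. Take $w_s\in\operatorname{lmo}(v_s)$.
> 3. Set $x_{s+1}=x_s+\gamma_s(w_s-x_s)$.

### SPIDER-FW: Convex finite-sum and expectation minimization

Take epochs satisfying (4), and

$$\gamma_s=\frac2{s+1},\qquad S_s\ge K-1,\qquad Q\ge\frac{\sigma^2r^2}{5L^2D^2}.$$

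**Theorem 1** (YSC, Theorems 1 and 2). *If $F$ is convex, then for every $N\ge1$,*

$$\mathbb EF(x_{N+1})-F^\star\le\frac{c\,LD^2}{N+1},$$

*with $c=10$ for finite sums and $c=14$ for expectations.*

YSC choose $S_s=K_t=r_t=2^{t-1}$ and the smallest admissible $Q_t$.

**Corollary 1.** *With that choice, an $\epsilon$-solution takes $O(LD^2/\epsilon)$ lmo calls and, in the respective settings,*

$$\#(\textit{ifo})=O\Big(n\ln\frac{LD^2}\epsilon+\frac{L^2D^4}{\epsilon^2}\Big),\qquad \#(\textit{sfo})=O\Big(\frac{\sigma^2D^2+L^2D^4}{\epsilon^2}\Big).$$

### SPIDER-FW: Non-convex finite-sum and expectation minimization

Fix the number of steps $N$. Take arbitrary epochs, and

$$\gamma_s=1/\sqrt N,\qquad S_s\ge K-1,\qquad Q_t=Q .$$

**Theorem 2** (YSC, Theorems 3 and 4). *If $x^{\rm out}$ is drawn uniformly from $x_1,\dots,x_N$, then*

$$\mathbb E\mathcal G(x^{\rm out})\le\frac{\mathcal E+\frac32LD^2}{\sqrt N}+\frac{\sigma D}{\sqrt Q}.$$

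**Corollary 2.** *Put $M=(\mathcal E^2+L^2D^4)/\epsilon^2$. With the following choices, an $\epsilon$-solution takes $O(M)$ lmo calls.*

- *For finite sums, take $S_s=K=\lceil\sqrt n\rceil$. Then $\#(\textit{ifo})=O(n+\sqrt n\,M)$.*
- *For expectations, take $S_s=K=\lceil\sigma D/\epsilon\rceil$ and $Q=\lceil4\sigma^2D^2/\epsilon^2\rceil$. Then $\#(\textit{sfo})=O(K^2+KM)$, which is of order $\epsilon^{-3}$.*

The terms $n$ and $K^2$ pay for the first gradient estimate. They are absorbed once the run contains a complete epoch, as it does in YSC, where $N=TK$.

## 5. SPIDER Conditional Gradient Sliding

> **Algorithm 2** (SPIDER-CGS of YSC). Choose $x_1=y_1\in\Omega$. For $s=1,2,\dots$:
>
> 1. Set $z_s=y_s+\gamma_s(x_s-y_s)$ and compute $v_s$ by (3).
> 2. Set $x_{s+1}=w_s=\operatorname{CndG}(x_s,v_s,\alpha_s,\beta_s)$.
> 3. Set $y_{s+1}=y_s+\gamma_s(w_s-y_s)$.
>
> **CndG**$(x,v,\alpha,\beta)$. Let $\varphi(u)=\langle v,u\rangle+\frac\beta2\|u-x\|^2$ and $u_1=x$. For $i=1,2,\dots$:
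>
> 1. Take $b_i\in\operatorname{lmo}(\nabla\varphi(u_i))$ and put $\zeta_i=\langle\nabla\varphi(u_i),u_i-b_i\rangle$.
> 2. If $\zeta_i\le\alpha$, return $u_i$. Otherwise let $u_{i+1}$ minimize $\varphi$ on the segment $[u_i,b_i]$.

### SPIDER-CGS: Convex finite-sum and expectation minimization

Take epochs satisfying (4), and

$$\gamma_s=\frac3{s+2},\quad \beta_s=\frac32L\gamma_s,\quad \alpha_s=\frac{2LD^2}{(s+1)^2},\quad S_s\ge9Ks^2,\quad Q\ge\frac{\sigma^2r^4}{L^2D^2}.$$

**Theorem 3** (YSC, Theorems 5 and 6). *If $F$ is convex, then for every $N\ge1$,*

$$\mathbb EF(y_{N+1})-F^\star\le\frac{67\,LD^2}{(N+1)(N+2)}.$$

**Corollary 3.** *Let $K_t=\lceil2^{t/2}\rceil$, and let $R_t$ be the last step of epoch $t$. With $S_s=9K_tR_t^2$ and, for expectations, $Q_t=\lceil\sigma^2R_t^4/(L^2D^2)\rceil$, SPIDER-CGS has the complexities of Corollary 1.*

### SPIDER-CGS: Non-convex finite-sum and expectation minimization

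Keep the parameters of Theorem 2, and set $\beta_s=\frac32L\gamma_s$ and $\alpha_s=LD^2\gamma_s$.

**Theorem 4** (YSC, Theorems 7 and 8). *If $y^{\rm out}$ is drawn uniformly from $y_1,\dots,y_N$, then*

$$\mathbb E\mathcal G(y^{\rm out})\le\frac{\mathcal E+\frac{19}4LD^2}{\sqrt N}+\frac{\sigma D}{\sqrt Q}.$$

**Corollary 4.** *Corollary 2 holds for SPIDER-CGS as well.*

## 6. Comparison and Discussion

### 6.1. The proofs

The only earlier proof of all eight theorems known to us is the original one. Table 1 lists the steps that have been removed or merged.

| Step | YSC | This paper |
|---|---|---|
| Lemmas imported without proof | three | none |
| Variance control | a mini-batch lemma, and a recursion unrolled in eight cases | one orthogonal sum, evaluated for four parameter sets |
| One-step descent inequalities | four | one |
| Convex rates | two product expansions over epoch and step indices | one telescoping sum |
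| Proximal distances | summation by parts | absorbed in the potential |

*Table 1: Steps needed for Theorems 1–8 of YSC and their corollaries.*

Compared with the unified analyses in Section 2, our potential contains no gradient error. There is thus no coupled recursion to solve and no Lyapunov coefficient to tune.

The ingredients are classical, and the simplification lies in how few of them the full result needs. The saving is largest for sliding. For non-convex SPIDER-FW taken alone, our descent step reduces to the familiar one, and the saving is confined to the variance argument.

### 6.2. The statements

Our assumptions are those of YSC. For SPIDER-FW, the constants $10$, $14$ and $\frac32$ equal the ones in their proofs. For convex sliding they state the rate in $O(\cdot)$ form, and we have not optimized the constant $67$.

In the version we used, some convex parameter lists in the main text differ from the values used in the appendix. We follow the appendix; see their (C.11), (D.17), (D.25) and (D.27). By Lemma 1, changing batch sizes by constant factors changes only the constants in our bounds.

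Two corrections to the printed statements are necessary. To see this, let $\Omega=[0,D]$, $x_1=D$ and $f(x,\xi)=\xi x$, with $\xi$ uniform on $\{-1,3\}$. Then $F(x)=\mathcal G(x)=x$ and $\sigma=2$, and every $L>0$ is valid.

**The starting point must be excluded from the convex bounds.** Here $F(x_1)-F^\star=D$, although $L$ can be arbitrarily small. The proofs of YSC, like ours, bound the iterates after at least one step.

**The residual in their Theorems 4 and 8 needs a factor $D$.** Their choice $Q=\lceil4\sigma^2/\epsilon^2\rceil$ gives $D\epsilon/2$ in our bounds, whereas they print $\epsilon/2$. The factor is lost in their (C.43).

In the example, $\epsilon=2$ gives their parameters $K=1$ and $Q=4$. Each $v_s$ equals $-1$ with probability $1/16$, and then SPIDER-FW selects $w_s=D$. Hence $\mathbb E\mathcal G(x_s)\ge D/16$ for all $s$. The printed bound tends to $1$ as $N\to\infty$, so it fails for $D>16$. The example also applies to sliding, because $v_s=-1$ forces $w_s\ge D-\frac74LD^2/\sqrt N$ by (A.3) below.

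### 6.3. Two by-products

Lemma 2 holds on every sample path, and Lemma 1 bounds second moments. By Minkowski's inequality, all four bounds therefore hold in root mean square, for the objective residual and for the average gap respectively.

Theorem 1 also allows the capped schedule $S_s=K_t=\min\{2^{t-1},\lceil\sqrt n\rceil\}$. At most $2+\log_2N+N/\sqrt n$ epochs begin within $N$ steps. Convex finite sums are then solved with

$$\#(\textit{ifo})=O\Big(n\ln\frac{LD^2}\epsilon+\frac{\sqrt n\,LD^2}\epsilon\Big),\qquad\#(\textit{lmo})=O\Big(\frac{LD^2}\epsilon\Big).$$

This recovers the order of gradient complexity that Beznosikov et al. (2024) obtained for their loopless methods.

## 7. Concluding Remarks

The guarantees for SPIDER-FW and SPIDER-CGS follow from one orthogonal decomposition and one deterministic inequality. Choosing the comparison point in that inequality to attain the FW gap gives the non-convex rates. Choosing it to be a minimizer gives the convex rates, with or without acceleration. The deterministic part does not depend on how gradients are estimated, so it applies to other estimators unchanged.

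## A. Preliminaries

Write $e_s=v_s-\nabla F(z_s)$. The first lemma is the only place where the sampling is used. We will combine it with $\mathbb E\|e_s\|\le(\mathbb E\|e_s\|^2)^{1/2}$ without further comment.

**Lemma 1.** *In both algorithms,*

$$\mathbb E\|e_s\|^2\le\frac{\sigma^2}Q+L^2\sum_{j=r+1}^s\frac{\mathbb E\|z_j-z_{j-1}\|^2}{S_j}.\tag{A.1}$$

*Proof.* Put $\nu(z,\xi)=\nabla f(z,\xi)-\nabla F(z)$. By (3),

$$e_s=\sum_{\xi\in\mathcal Q}\frac{\nu(z_r,\xi)}Q+\sum_{j=r+1}^s\ \sum_{\xi\in\mathcal S_j}\frac{\nu(z_j,\xi)-\nu(z_{j-1},\xi)}{S_j},$$

where the first sum is absent for finite sums. The query points in each summand are determined before its sample is drawn. Each summand thus has mean zero given all earlier samples, so the summands are orthogonal in mean square and their second moments add.

A summand of the first kind has second moment at most $\sigma^2/Q^2$. One of the second kind has second moment at most $L^2\mathbb E\|z_j-z_{j-1}\|^2/S_j^2$, because centering does not increase a second moment. ∎

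The second lemma is deterministic. It concerns arbitrary vectors $v_s$, numbers $\gamma_s\in(0,1]$ and $\alpha_s,\beta_s\ge0$, and points $x_s,y_s,z_s,w_s\in\Omega$ such that

$$z_s=y_s+\gamma_s(x_s-y_s),\qquad y_{s+1}=y_s+\gamma_s(w_s-y_s),\tag{A.2}$$

and, for all $u\in\Omega$,

$$\langle v_s,w_s-u\rangle+\frac{L\gamma_s}2\|w_s-x_s\|^2\le\alpha_s+\frac{\beta_s}2\big(\|u-x_s\|^2-\|u-x_{s+1}\|^2\big).\tag{A.3}$$

**Lemma 2.** *Assume (A.2) and (A.3).*

*(a) Let $\gamma_s=\gamma$ be constant. Put $\kappa=0$ if $x_s=y_s$ for all $s$, and $\kappa=1$ otherwise. Then*

$$\sum_{s=1}^N\mathcal G(y_s)\le\frac{F(y_1)-F^\star}\gamma+\sum_{s=1}^N\Big(\alpha_s+D\|e_s\|+\tfrac12\beta_sD^2+\kappa L\gamma D^2\Big).$$

*(b) Let $F$ be convex, let $\gamma_s=\frac{q+1}{s+q}$ with $q\in\{1,2\}$, and let $\gamma_s\beta_s$ be non-increasing. With $A_s=s(s+1)\cdots(s+q)$,*

$$A_N\big(F(y_{N+1})-F^\star\big)\le\sum_{s=1}^NA_s\gamma_s\Big(\alpha_s+D\|e_s\|+\tfrac12\gamma_s\beta_sD^2\Big).$$

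*Proof.* Drop the index $s$, and mark step $s+1$ by a plus sign. Given $u\in\Omega$, put $p=y+\gamma(u-y)\in\Omega$. Then $y^+-p=\gamma(w-u)$ and $y^+-z=\gamma(w-x)$. Apply (2), then $\nabla F(z)=v-e$, Cauchy–Schwarz and (A.3):

$$
\begin{aligned}
F(y^+)&\le\ell_z(p)+\gamma\langle\nabla F(z),w-u\rangle+\tfrac{L\gamma^2}2\|w-x\|^2\\
&\le\ell_z(p)+\gamma\big(\alpha+D\|e\|\big)+\tfrac{\gamma\beta}2\big(\|u-x\|^2-\|u-x^+\|^2\big).
\end{aligned}\tag{A.4}
$$

(a) Choose $u$ attaining $\mathcal G(y)$, so that $\ell_y(p)=F(y)-\gamma\mathcal G(y)$. If $x=y$, then $\ell_z=\ell_y$. In general $p$ lies within $\gamma D$ of both $y$ and $z$, so (2) puts both $\ell_y(p)$ and $\ell_z(p)$ within $L\gamma^2D^2/2$ of $F(p)$. Hence

$$\ell_z(p)\le F(y)-\gamma\mathcal G(y)+\kappa L\gamma^2D^2 .$$

Insert this in (A.4), bound the difference of squared distances by $D^2$, divide by $\gamma$, and sum over $s$. The values of $F$ telescope, and $F(y_{N+1})\ge F^\star$.

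(b) Choose $u=x^\star$. Convexity gives $\ell_z(p)\le F(p)\le(1-\gamma)F(y)+\gamma F^\star$. Define

$$\Phi_s=F(y_s)-F^\star+\tfrac12\gamma_s\beta_s\|x_s-x^\star\|^2 .$$

Since $\gamma^+\beta^+\le\gamma\beta$ and $\|x-x^\star\|^2\le(1-\gamma)\|x-x^\star\|^2+\gamma D^2$, inequality (A.4) gives

$$\Phi^+\le(1-\gamma)\Phi+\gamma\Big(\alpha+D\|e\|+\tfrac12\gamma\beta D^2\Big).$$

Multiply by $A_s$ and sum, using $(1-\gamma_s)A_s=A_{s-1}$ and $A_0=0$. Finally, $F(y_{N+1})-F^\star\le\Phi_{N+1}$. ∎

## B. Proofs for SPIDER-FW

Algorithm 1 satisfies (A.2) with $y_s=z_s=x_s$. The *lmo* gives $\langle v_s,w_s-u\rangle\le0$ for all $u\in\Omega$, so (A.3) holds with

$$\beta_s=0,\qquad\alpha_s=\tfrac12L\gamma_sD^2 .$$

The sum in (A.1) has at most $K-1$ terms. In each of them $S_j\ge K-1$ and $\|z_j-z_{j-1}\|\le\gamma_{j-1}D\le\gamma_rD$. Therefore

$$\mathbb E\|e_s\|^2\le\sigma^2/Q+L^2\gamma_r^2D^2 .\tag{B.1}$$

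### Proof for Theorem 1 and Corollary 1

Since $\gamma_r\le2/r$, (B.1) bounds $\mathbb E\|e_s\|$ by $2LD/r$ for finite sums and by $3LD/r$ for expectations.

Apply Lemma 2(b) with $q=1$, so that $A_s\gamma_s=2s\le4r$. In each summand, $\alpha_s$ contributes at most $2LD^2$. The gradient error contributes at most $8LD^2$ or $12LD^2$ in expectation. The expected sum is thus at most $cNLD^2$, and we divide by $A_N=N(N+1)$.

For the corollary, take $N=\lceil14LD^2/\epsilon\rceil$. The last epoch begun has an index $T$ with $2^T=O(LD^2/\epsilon)$. Epoch $t$ uses

- $O(2^t)$ *lmo* calls;
- $O(4^t)$ gradients for the differences in (3);
- $n$ gradients, or $O\big(1+4^t\sigma^2/(L^2D^2)\big)$ gradients, for its first estimate.

Summing over $t\le T$ gives the stated complexities. ∎

### Proof for Theorem 2 and Corollary 2

By (B.1),

$$\alpha_s+D\,\mathbb E\|e_s\|\le\tfrac32L\gamma D^2+\sigma D/\sqrt Q .$$

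Apply Lemma 2(a) with $\kappa=0$ and $\gamma=1/\sqrt N$, take expectations, and divide by $N$.

For the corollary, $\sigma D/\sqrt Q\le\epsilon/2$, so $N=O(M)$ steps suffice. The first estimate of an epoch costs $B=n$ or $B=Q$ gradients, and $B\le4K^2$ in both cases. The total number of gradients is at most $B\lceil N/K\rceil+2KN\le B+6KN$. ∎

## C. Proofs for SPIDER-CGS

We first show that CndG terminates and bound its cost. Estimates of this order are due to Jaggi (2013) and Lan & Zhou (2016). Both parameter choices in Section 5 satisfy the hypothesis.

**Lemma 3.** *If $0<\alpha\le\beta D^2$, then CndG makes at most $8\beta D^2/\alpha$ lmo calls.*

*Proof.* Put $C=\beta D^2$ and $a_i=\varphi(u_i)-\min_\Omega\varphi+\alpha\ge\alpha$. Suppose that stopping test $i$ fails. Then $\zeta_i>\alpha$, while convexity gives $\zeta_i\ge a_i-\alpha$. Hence $\zeta_i\ge a_i/2$. The line search ensures

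$$a_{i+1}\le a_i-\theta\zeta_i+\tfrac12C\theta^2\qquad(0\le\theta\le1).$$

Taking $\theta=1$ gives $a_{i+1}\le\alpha+C/2\le2C$. For $i\ge2$ we may therefore take $\theta=a_i/(2C)$. This gives $a_{i+1}\le a_i-a_i^2/(8C)$, and so $1/a_{i+1}\ge1/a_i+1/(8C)$.

If the first $m\ge1$ tests fail, then

$$\frac1\alpha\ge\frac1{a_{m+1}}\ge\frac1{2C}+\frac{m-1}{8C}=\frac{m+3}{8C}.$$

Thus $m+1\le8C/\alpha$, which also holds for $m=0$. ∎

Algorithm 2 satisfies (A.2) by definition. Its stopping test gives, for all $u\in\Omega$,

$$\langle v,w-u\rangle\le\alpha+\beta\langle w-x,u-w\rangle=\alpha+\tfrac\beta2\big(\|u-x\|^2-\|u-w\|^2-\|w-x\|^2\big).$$

Since $w_s=x_{s+1}$ and $\beta_s\ge L\gamma_s$, this implies (A.3). Also, (A.2) gives

$$\|z_j-z_{j-1}\|\le\|z_j-y_j\|+\|y_j-z_{j-1}\|\le(\gamma_j+\gamma_{j-1})D .\tag{C.1}$$

### Proof for Theorem 3 and Corollary 3

The right side of (C.1) is at most $6D/j$. Lemma 1 therefore yields

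$$\mathbb E\|e_s\|^2\le\frac{L^2D^2}{r^4}+\sum_{j=r+1}^s\frac{4L^2D^2}{Kj^4}\le\frac{5L^2D^2}{r^4}.$$

Apply Lemma 2(b) with $q=2$. The product $\gamma_s\beta_s=27L/(2(s+2)^2)$ is decreasing, and $A_s\gamma_s=3s(s+1)\le18r^2$ by (4). The three terms of each summand contribute at most $6LD^2$, $18\sqrt5\,LD^2$ and $\frac{81}4LD^2$ in expectation. Their total is below $67LD^2$. Sum over $s\le N$ and divide by $A_N=N(N+1)(N+2)$.

For the corollary, the schedule satisfies (4), because $K_1=2$ and $K_{t+1}\le2K_t$. Moreover $K_t$, $r_t$ and $R_t$ are all $\Theta(2^{t/2})$. Since $N=O(\sqrt{LD^2/\epsilon})$ steps suffice, the last epoch again has $2^T=O(LD^2/\epsilon)$.

By Lemma 3, step $s$ makes at most $18(s+1)$ *lmo* calls. Epoch $t$ thus uses $O(K_tR_t)=O(2^t)$ *lmo* calls and $O(K_t^2R_t^2)=O(4^t)$ gradients for differences. Its first estimate costs $n$ or $O\big(1+4^t\sigma^2/(L^2D^2)\big)$ gradients. These are the costs already summed for Corollary 1. ∎

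### Proof for Theorem 4 and Corollary 4

Lemma 1 and (C.1) give $\mathbb E\|e_s\|^2\le\sigma^2/Q+4L^2\gamma^2D^2$. Each summand on the right side of Lemma 2(a) therefore has expectation at most

$$\big(1+2+\tfrac34+1\big)L\gamma D^2+\sigma D/\sqrt Q .$$

Dividing by $N$ and using $\gamma=1/\sqrt N$ proves the theorem.

The gradient count is that of Corollary 2. By Lemma 3, each step makes at most $12$ *lmo* calls. ∎
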